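\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=27mm]{geometry}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\one}{\mathbf{1}}
\newcommand{\W}{\mathcal W}
\newcommand{\X}{\mathcal X}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\df}{def}
\title{Integer Decomposition and the Nakamura Number\\[2pt]of $S$-$T$ Transversal Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In the $S$-$T$ transversal game of Liu, Xiao and Fang, a set of edges earns one unit for each of the disjoint $S$-$T$ connectors it can form. We ask how much can be earned in every one of $q$ periods when each edge may work in only a prescribed number of them. We prove that the answer is the fractional bound rounded down, and we find an optimal schedule in polynomial time. Equivalently, for every $j$, the polytope of coalitions of value at least $j$ has the integer decomposition property. The case $j=1$ is the packing theorem of Keijsper and Schrijver. As a consequence, if the fractional packing value $\rho$ exceeds the positive integer $j$, then the least number of coalitions of value at least $j$ with no common player is $\lceil\rho/(\rho-j)\rceil$.
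\end{abstract}

\section{Introduction}

Let $G$ be an undirected graph whose vertices are divided into two nonempty classes $S$ and $T$. A set of edges is an $S$-$T$ connector if it links every vertex, by a path, to the opposite class. Keijsper and Schrijver~\cite{KS} determined how many disjoint connectors a graph contains. Liu, Xiao and Fang~\cite{LXF} turned this number into a cooperative game, the \emph{$S$-$T$ transversal game}, in which a set $C$ of edges has as its value $v(C)$ the largest number of disjoint connectors inside $C$. They proved that the core is nonempty exactly when the value $k$ of the whole graph equals the fractional packing value $\rho$, and they computed the nucleolus in that case.

For example, let the edges be links between suppliers and customers, and let each connector fulfil one contract, as in~\cite{LXF}. Suppose now that the contracts recur over $q$ periods and that link $e$ can be in service in at most $c_e$ of them. How many contracts can be guaranteed in every period? A special case concerns the empty core. If $\rho>k$, then any single link can be shut down with no loss of revenue. How many periods are needed to shut down every link once, for maintenance, while always earning $k$? This is the least number of coalitions of full value with no common player, that is, the Nakamura number~\cite{Nak} of the simple game in which these coalitions win.

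The coalitions of value at least $j$ are the common spanning sets of two matroids, so these are decomposition problems for matroid intersection. For two general matroids, decompositions in each matroid do not yield a common one~\cite[Section~42.6c]{Sch}, and the problem is intractable~\cite{BS}. Positive results are known for branchings~\cite{Edm}, strongly base orderable matroids~\cite{DM}, and some further classes~\cite{KZ,TY}. Our question was settled in three special cases. If one class is a single vertex, it is answered by matroid union~\cite{BT,Sch}, and the fractional form of that answer underlies the least core of matroid packing games~\cite{MP}. If all edges join $S$ to $T$, it is answered by balanced edge colouring of bipartite graphs~\cite{dW}. If one contract per period is required, it is answered by~\cite{KS}. For $j\ge2$ contracts per period, the packing theorem supplies $qj$ connectors within the budgets, but it does not arrange them in groups of $j$ disjoint ones. Moreover, both matroids can fail to be base orderable (Example~\ref{ex:orderable}).

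We show that the largest number of contracts that can be guaranteed in every period is
\begin{equation}\label{eq:main}
 \left\lfloor\min_{\W}\frac{1}{q|\W|}\sum_{e\in D(\W)}\min\{c_e,q\}\right\rfloor ,
\end{equation}
where $\W$ ranges over the nonempty subpartitions of $S$ and of $T$, and $D(\W)$ is the set of edges leaving a member of $\W$. We first treat two periods and one class. We find pairs of edges between the classes such that any assignment of these edges separating the pairs extends to a schedule for that class. We then combine the pairs of the two classes and pass to $q$ periods by repeated balancing. This gives~\eqref{eq:main}, a polynomial time algorithm, and the value $\lceil\rho/(\rho-k)\rceil$ for the maintenance problem when the core is empty.

The proof borrows several ideas. Orienting spanning trees away from a contracted class comes from~\cite{KS}. The tree structure of solid sets comes from directed source location~\cite{BBF,HJ,Ito}. Our pairings are modelled on the odd vertex pairings of Nash-Williams~\cite{NW}, and recolouring two periods along the union of two matchings follows~\cite{DM,dW}. A directed analogue of our question, on unions of arborescences, appears in the Egres problem collection~\cite{Egres}. Our argument uses the freedom to reorient edges and does not settle it.

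\section{Preliminaries}

\subsection{The \texorpdfstring{$S$-$T$}{S-T} transversal game}
Graphs are finite and loopless and may have parallel edges. Loops created by a contraction are deleted. We fix $G=(V,E)$ and the classes $S$ and $T$, put $m=|E|$, and use the notation of~\cite{LXF}. The edges between $S$ and $T$ are the \emph{cross edges}. A \emph{subpartition} $\W$ of a set is a family of disjoint nonempty subsets. Let $D(\W)$ consist of the edges that have exactly one end in some member of $\W$. We write $\chi^C$ for the incidence vector of $C$ and $y(C)$ for $\sum_{e\in C}y_e$. For $y\in\mathbb R^E_+$, put
\[
 \rho(y)=\min\left\{\frac{y(D(\W))}{|\W|}:\W\text{ is a nonempty subpartition of $S$ or of $T$}\right\}.
\]
This function is monotone, positively homogeneous and superadditive.

\begin{theorem}[Keijsper and Schrijver~\cite{KS}]\label{thm:KS}
Let $y\in\mathbb Z^E_+$ and let $j$ be a positive integer. There are $j$ connectors that together use each edge $e$ at most $y_e$ times if and only if $\rho(y)\ge j$.
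\end{theorem}

Hence $v(C)=\lfloor\rho(\chi^C)\rfloor$. We put $\rho=\rho(\one)$ and $k=v(E)=\lfloor\rho\rfloor$. A largest family of disjoint connectors can be found in polynomial time~\cite{Keij}.

\subsection{Schedules and simple games}
A \emph{schedule} for $q\ge1$ periods is a sequence $C_1,\ldots,C_q$ of coalitions. Its \emph{load} is $\sum_t\chi^{C_t}$ and its \emph{level} is $\min_t v(C_t)$. For $1\le j\le k$, let
\[
 P_j=\conv\{\chi^C:C\subseteq E,\ v(C)\ge j\}.
\]
A polytope $P$ has the \emph{integer decomposition property} if, for every positive integer $q$, each integer vector in $qP$ is a sum of $q$ integer vectors in $P$.

Declaring the coalitions of value at least $j$ to be winning defines a simple game. For $j=1$ and $|S|=1$, this is the spanning connectivity game~\cite{ALPS}. The \emph{Nakamura number} $\nu_j$ is the least number of winning coalitions with empty intersection, with $\nu_j=\infty$ if some player belongs to all of them. Voting by a simple game leaves an undominated alternative for every preference profile exactly when there are fewer alternatives than this number~\cite{Nak}. Computing the Nakamura number is NP-hard already for weighted voting games~\cite{FK}.

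\subsection{Rooted graphs and matroid union}
From now until the end of Section~\ref{sec:decomposition}, $j$ is a fixed positive integer. A \emph{rooted graph} has vertex set $Z\cup\{r\}$, where $r\notin Z$ is the root. Edges at $r$ are \emph{root edges}, and all other edges are \emph{internal}. Contracting $T$ in $G$ gives a rooted graph $H_T$ with $Z=S$, and contracting $S$ gives $H_S$ with $Z=T$. In both graphs the root edges are the cross edges, and the two graphs share no other edges.

The \emph{deficiency} of an edge set $F$ in a rooted graph is
\begin{equation}\label{eq:def}
 \df(F)=\max\{j|\W|-|F\cap D(\W)|:\W\text{ is a possibly empty subpartition of }Z\}.
\end{equation}
By the matroid union theorem~\cite[Chapters~42 and~51]{Sch}, the rank of $F$ in the union of $j$ copies of the graphic matroid is $j|Z|-\df(F)$. In particular, $\df(F)=0$ exactly when $F$ contains $j$ disjoint spanning trees. Thus $v(C)\ge j$ exactly when $C$ has deficiency zero in both $H_S$ and $H_T$.

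Let $A_1,A_2$ be edge sets and let $\Lambda$ be an edge set disjoint from both. Apply the matroid union theorem once more, to the two matroids on $\Lambda$ obtained from this union by contracting $A_1$ and by contracting $A_2$. It shows that $\Lambda$ can be divided into $\Lambda_1$ and $\Lambda_2$ with $\df(A_1\cup\Lambda_1)=\df(A_2\cup\Lambda_2)=0$ if and only if
\begin{equation}\label{eq:union}
 \df(A_1\cup F)+\df(A_2\cup F)\le|\Lambda\setminus F|\qquad(F\subseteq\Lambda).
\end{equation}
The matroid partition algorithm finds such a division in polynomial time.

\section{Solid sets and pairings}\label{sec:pairings}

\subsection{A tree for the solid sets}
In a digraph on $Z$, let $d^-(X)$ be the number of arcs entering $X$. A nonempty set $X$ is \emph{solid} if $d^-(X')>d^-(X)$ for every nonempty proper subset $X'$ of $X$. Every nonempty set $X$ contains a solid set $X'$ with $d^-(X')\le d^-(X)$, namely an inclusion minimal minimizer of $d^-$ over its nonempty subsets. The next lemma is due to B\'ar\'asz, Becker and Frank~\cite{BBF}, who call these sets in-solid. We include a proof for completeness.

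\begin{lemma}\label{lem:solid}
For every digraph on $Z$, one can find in polynomial time a tree $\tau$ on $Z$ in which every solid set induces a subtree. The edges of $\tau$ need not be arcs of the digraph.
\end{lemma}

\begin{proof}
A family of nonempty sets admits such a tree if and only if its intersection graph is chordal and every pairwise intersecting subfamily has a common element~\cite{Flament,Slater}. Suppose one of these conditions fails for the solid sets, and read indices modulo $t$. If $X_1,\ldots,X_t$ is a chordless cycle with $t\ge4$, put $Y_h=X_h\cap X_{h+1}$. If $X_1,\ldots,X_t$ is a minimal pairwise intersecting family without a common element, then $t\ge3$, and we put $Y_h=\bigcap_{l\ne h+1}X_l$. In either case the sets $Y_h$ are nonempty and pairwise disjoint, and $Y_h\subsetneq X_h$. An arc enters at most one $Y_h$, and if it does, it enters some $X_l$. Hence $\sum_h d^-(Y_h)\le\sum_h d^-(X_h)$, contrary to solidity.

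To find $\tau$, partition $Z\setminus\{s\}$ for each $s\in Z$ as follows. By minimum cut computations, find a minimal minimizer $P$ of $d^-$ over the nonempty subsets of the remaining vertices. Make $P$ a part, remove it from the remaining vertices, and repeat, always evaluating $d^-$ in the original digraph. Each part is solid. If a solid set $X$ of remaining vertices meets $P$, then
\[
 d^-(X\cap P)\le d^-(X)+d^-(P)-d^-(X\cup P)\le d^-(X),
\]
so $X\subseteq P$. Thus every solid set avoiding $s$ lies in one part for $s$.

Weight each pair of vertices by the number of parts, over all $s$, that contain it. A spanning tree has weight at most $\sum_P(|P|-1)$, with equality exactly when every part induces a subtree. Equality is attainable by the first paragraph, so it holds for a tree $\tau$ of maximum weight. If $X$ is solid and $s\notin X$, then $X$ lies in a subtree avoiding $s$. Hence no path of $\tau$ between two vertices of $X$ leaves $X$.
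\end{proof}

\subsection{Pairs of odd vertices}
Let $K$ be a graph on $Z$ and let $a\in\mathbb Z^Z$. Write $i(X)$ for the number of edges of $K$ with both ends in $X$, and put
\[
 b(X)=a(X)-2i(X)\qquad(X\subseteq Z).
\]
The function $b$ is submodular. Let $O$ be the set of vertices $u$ for which $a(u)$ is odd.

\begin{lemma}\label{lem:vertices}
Suppose that $b(Z)=2j$ and that $b(X)\ge\max\{2j,|O\cap X|\}$ for every nonempty $X\subseteq Z$. Then one can partition $O$ into pairs, in polynomial time, so that
\begin{equation}\label{eq:goal}
 b(X)+\sigma(X)\ge2j\qquad(\varnothing\ne X\subseteq Z)
\end{equation}
for every vector $\sigma$ that vanishes outside $O$ and takes the values $1$ and $-1$, in either order, on each pair.
\end{lemma}

\begin{proof}
The integer vector $a_0=(a-\chi^O)/2$ satisfies $a_0(X)\ge i(X)$ for all $X$. By Hall's theorem, $K$ has an orientation with $d^-(u)\le a_0(u)$ at every vertex. Let $\tau$ be the tree of Lemma~\ref{lem:solid} for this orientation. For any $\sigma\ge-\chi^O$ we have
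\[
 b(X)+\sigma(X)=2d^-(X)+\sum_{u\in X}\bigl(a(u)+\sigma(u)-2d^-(u)\bigr),
\]
and each term of the sum is nonnegative. Passing from $X$ to a solid subset with no larger indegree does not increase this expression. It is therefore enough to prove~\eqref{eq:goal} when $X$ induces a subtree of $\tau$.

Consider the following transportation problem. Each edge of $K$ has supply $2$. Each edge of $\tau$ has demand $2j$, and each vertex $u$ has demand $a(u)-2j=b(\{u\})-2j\ge0$. An edge of $K$ may ship to the edges and vertices of the path in $\tau$ between its ends, including the ends. The vertices and edges of a subtree on $X$ have total demand
\[
 a(X)-2j|X|+2j(|X|-1)=a(X)-2j\ge2i(X),
\]
with equality for $X=Z$. The paths of any set of edges of $K$ form a union of vertex disjoint subtrees, and each of these edges has both ends in one of the subtrees. Thus Hall's condition holds, and some integral shipment $f\ge0$ meets all supplies and demands exactly.

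The routes on which $f$ is odd form a bipartite graph whose nodes of odd degree are precisely the vertices of $O$. This graph contains $|O|/2$ edge disjoint paths whose ends partition $O$. These ends are our pairs. Both ends of each path are demand nodes, so the path has even length.

Let $\sigma$ be as in the statement. Change $f$ by $1$ and $-1$ alternately along each path, so that the change at an end $u$ is $\sigma(u)$. The shipment stays nonnegative. Vertex $u$ now receives $a(u)+\sigma(u)-2j$, and all other totals are unchanged. If $X$ induces a subtree, the edges of $K$ inside $X$ ship only to that subtree. Hence $2i(X)\le a(X)+\sigma(X)-2j$, which is~\eqref{eq:goal}.
\end{proof}

\subsection{Pairs of root edges}
Keep $K$, $a$ and $b$, and let $\Gamma$ be a rooted graph on $Z\cup\{r\}$. For $X\subseteq Z$, let $d_\Gamma(X)$ be the number of edges of $\Gamma$ with exactly one end in $X$. A \emph{pairing} of a set of root edges is a family of disjoint pairs from that set, which need not cover it. An orientation \emph{respects} a pairing if it directs one edge of each pair towards $r$ and the other away from $r$.

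\begin{lemma}\label{lem:edges}
Suppose that $a(u)\equiv d_\Gamma(u)\pmod2$ for every $u\in Z$ and that
\begin{equation}\label{eq:invariant}
 b(X)\ge\max\{2j,d_\Gamma(X)\}\qquad(\varnothing\ne X\subseteq Z).
\end{equation}
Then one can find in polynomial time a pairing of the root edges of $\Gamma$ with the following property. Every orientation of the root edges that respects the pairing extends to an orientation of $\Gamma$ satisfying~\eqref{eq:goal}, where $\sigma(u)$ is the indegree minus the outdegree of $u$ in $\Gamma$.
\end{lemma}

\begin{proof}
We use induction on the number of edges of $\Gamma$. If there are none, \eqref{eq:goal} follows from~\eqref{eq:invariant}. Call a nonempty set $X\subseteq Z$ \emph{tight} if $b(X)=2j$. By submodularity, a nonempty intersection of two tight sets is tight.

To \emph{split off} two edges $wz$ and $zw'$ at a vertex $z\in Z$, replace them by one edge $ww'$. If exactly one of $w,w'$ is $r$, the new root edge takes the place of the old one. If $w=w'$, discard the loop, and if moreover $w=r$, add the two old edges to the pairing as a pair. An orientation of the new graph lifts to the old graph, with one of the two old edges entering $z$ and the other leaving it. For an added pair, both orientations that respect it have this form. Lifting does not change $\sigma$. Splitting off preserves degree parities and does not increase $d_\Gamma$.

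If some vertex of $Z$ has degree at least two in $\Gamma$, split off two of its edges and apply induction. We may therefore assume that the vertices of $O$ have degree one and all other vertices of $Z$ have degree zero.

Next, suppose that $\Gamma$ has an edge $uw$ with $u\in Z$ such that every tight set containing $u$ also contains $w$. For $w=r$, this says that no tight set contains $u$. Delete the edge, decrease $a(u)$ by one, and increase $a(w)$ by one if $w\ne r$. The function $b$ decreases only on sets that contain $u$ but not $w$. Such sets are not tight, and on them both $b$ and $d_\Gamma$ decrease by one. So the hypotheses still hold, and induction gives a pairing. Directing the deleted edge from $u$ to $w$ reproduces the change in $a$. If $w=r$, the edge stays unpaired, and its other direction only increases $\sigma$. The same pairing therefore works for $\Gamma$.

In the remaining case, for each $u\in O$ with edge $uw$, some tight set $X_u$ contains $u$ but not $w$. Choose an inclusion minimal tight set $Y$ meeting $O$. If $u\in O\cap Y$, then $X_u\cap Y$ is tight and meets $O$, so $Y\subseteq X_u$ and $w\notin Y$. Thus no edge of $\Gamma$ lies inside $Y$, and $d_\Gamma(X)=|O\cap X|$ for all $X\subseteq Y$. Lemma~\ref{lem:vertices} applies to the subgraph of $K$ induced by $Y$ and partitions $O\cap Y$ into pairs.

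Contract $Y$ to a vertex $z$ in both $K$ and $\Gamma$, and put $a(z)=2j$. For each of the pairs, split off the two corresponding edges at $z$. Since $Y$ is tight, the contraction preserves $b$ on the sets that contain $Y$ or avoid $Y$. The new instance therefore satisfies the hypotheses, and it has fewer edges in $\Gamma$. Take its pairing, together with the pairs added while splitting off.

Given an orientation of the root edges that respects this pairing, extend it in the new instance by induction and lift it. Then $\sigma$ takes the values $1$ and $-1$ on each pair of $O\cap Y$. Put $\beta=b+\sigma$. We have $\beta(Y)=2j$. Also $\beta\ge2j$ on the nonempty subsets of $Y$ by Lemma~\ref{lem:vertices}, and on the nonempty sets that contain or avoid $Y$ by induction. For any $X$ meeting $Y$, submodularity gives
\[
 \beta(X)\ge\beta(X\cap Y)+\beta(X\cup Y)-\beta(Y)\ge2j.
\]
This proves~\eqref{eq:goal}. Submodular minimization finds the smallest tight set containing a given vertex, or shows that there is none, so each step takes polynomial time.
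\end{proof}

\section{The decomposition}\label{sec:decomposition}

\subsection{Two periods in one contracted graph}
Condition~\eqref{eq:union} involves two deficiencies. When the two edge sets differ only in root edges, both deficiencies can be read from one partition.

\begin{lemma}\label{lem:partition}
For every set $F_0$ of internal edges of a rooted graph, there is a partition $\X$ of $Z$ such that, for every set $R$ of root edges, the maximum defining $\df(F_0\cup R)$ is attained by a subfamily of $\X$.
\end{lemma}

\begin{proof}
Let $\X$ maximize $j|\X|-|F_0\cap D(\X)|$ among the partitions of $Z$. By this choice, dividing a member of $\X$ into $t$ parts cuts at least $j(t-1)$ edges of $F_0$. Likewise, at most $j(t-1)$ edges of $F_0$ run between any $t$ members of $\X$.

Take a maximizer $\W$ in~\eqref{eq:def} with as few members as possible. Complete it to a partition of $Z\cup\{r\}$ by one block containing $r$. If a member of $\X$ meets $t\ge2$ blocks, merge these blocks. This lowers $|\W|$ by $t-1$ and removes at least $j(t-1)$ edges of $F_0$ from $D(\W)$, contrary to the choice of $\W$. So each member of $\W$ is a union of members of $\X$. Replacing such a union by its $t$ constituents raises $|\W|$ by $t-1$. It adds at most $j(t-1)$ edges of $F_0$ to $D(\W)$ and adds no root edge. The result is again a maximizer.
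\end{proof}

Give each edge $e$ of a rooted graph a capacity $y_e\in\{1,2\}$. Call it \emph{light} if $y_e=1$ and \emph{heavy} if $y_e=2$. Heavy edges can work in both of two periods, while each light edge must be given to one.

\begin{theorem}\label{thm:one-side}
Let $H$ be a rooted graph with capacities in $\{1,2\}$ such that $y(D(\W))\ge2j|\W|$ for every subpartition $\W$ of $Z$. Then the light root edges have a pairing with the following property. Every colouring of the light root edges by $1$ and $2$ that gives each pair both colours extends to all light edges, so that each colour class together with the heavy edges contains $j$ disjoint spanning trees. The pairing and the extension can be found in polynomial time.
\end{theorem}

\begin{proof}
Replace each heavy edge by two copies. The resulting graph has $2j$ disjoint spanning trees. Direct these trees and all remaining root edges away from $r$, and direct the other edges arbitrarily. The indegree function $d_0^-$ of this digraph satisfies $d_0^-(X)\ge2j$ for every nonempty $X\subseteq Z$.

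Let $\Gamma$ consist of the light root edges and the heavy edges whose two copies have opposite directions. The latter are internal. Every other edge of $H$ has a single direction, and we call it \emph{fixed}. Let $\alpha(X)$ be the number of fixed edges entering $X$, each counted once. Let $K$ be the graph of internal edges of $H$, again each taken once, and put $a(u)=2\alpha(u)+d_\Gamma(u)$. Every edge inside $X$ contributes $2$ to $a(X)$. Therefore
\[
 b(X)=2\alpha(X)+d_\Gamma(X)\ge d_0^-(X)\ge2j\qquad(\varnothing\ne X\subseteq Z),
\]
and Lemma~\ref{lem:edges} applies. We show that its pairing has the required property.

Let $L_1,L_2$ be the colour classes of light root edges. For $l\in\{1,2\}$, direct $L_l$ away from $r$ and $L_{3-l}$ towards $r$, and extend this to $\Gamma$ by Lemma~\ref{lem:edges}. Together with the fixed edges, this gives an orientation of $H$. Its indegree function $d_l^-$ satisfies
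\[
 2d_l^-(X)=2\alpha(X)+d_\Gamma(X)+\sigma(X)\ge2j\qquad(\varnothing\ne X\subseteq Z).
\]

Let $A_l$ consist of $L_l$ and the heavy edges, and let $\Lambda$ be the set of light internal edges. Each of the two orientations uses all of $\Lambda$, so it remains to divide $\Lambda$ by verifying~\eqref{eq:union}. Fix $F\subseteq\Lambda$. The sets $A_1\cup F$ and $A_2\cup F$ have the same internal edges. By Lemma~\ref{lem:partition}, their deficiencies are attained by subfamilies $\W_1$ and $\W_2$ of one partition of $Z$. Put
\[
 N=\sum_{X\in\W_1\cap\W_2}d_0^-(X)+\sum_{X\in\W_1\setminus\W_2}d_1^-(X)+\sum_{X\in\W_2\setminus\W_1}d_2^-(X).
\]
The indegree bounds give $N\ge j|\W_1|+j|\W_2|$. The sets in these three sums are pairwise disjoint, and we can bound the contribution of each edge to $N$.
\begin{enumerate}
 \item A light internal edge has the same head in all three digraphs. It contributes at most one, and only if it lies in $D(\W_1)\cup D(\W_2)$.
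 \item An edge of $L_l$ has one end in $Z$ and is never counted by $d_{3-l}^-$. It contributes at most one, and only if it lies in $D(\W_l)$.
 \item A heavy edge contributes at most two. Indeed, a fixed heavy edge is counted only at its head, and a heavy edge of $\Gamma$ is counted at most once at each end. If the edge lies outside $D(\W_{3-l})$, then only $d_l^-$ can count it, so it contributes at most one. If it lies outside both $D(\W_1)$ and $D(\W_2)$, it contributes nothing.
\end{enumerate}
Consequently,
\[
 j|\W_1|+j|\W_2|\le N\le|(A_1\cup F)\cap D(\W_1)|+|(A_2\cup F)\cap D(\W_2)|+|\Lambda\setminus F|.
\]
This is~\eqref{eq:union}. The construction uses one spanning tree packing, Lemma~\ref{lem:edges}, and one matroid partition, all in polynomial time.
\end{proof}

\subsection{Both classes and any number of periods}

\begin{lemma}\label{lem:halving}
Every $y\in\mathbb Z^E_+$ with $\rho(y)\ge2j$ is a sum of two vectors $y^1,y^2\in\mathbb Z^E_+$ with $\rho(y^1)\ge j$, $\rho(y^2)\ge j$, and $|y^1_e-y^2_e|\le1$ for every edge $e$.
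\end{lemma}

\begin{proof}
Replace each edge $e$ by $\lfloor y_e/2\rfloor$ parallel heavy edges and, if $y_e$ is odd, one light edge. Theorem~\ref{thm:one-side} applies to both contracted graphs and gives two pairings of the light cross edges. The union of two matchings is bipartite, so one colouring of these edges separates the pairs of both pairings. Extend it to the edges inside $S$ using $H_T$, and to the edges inside $T$ using $H_S$. Let $y^l_e$ be $\lfloor y_e/2\rfloor$, increased by one if $e$ has a light copy of colour $l$. The capacities $y^l$ admit $j$ spanning trees in each contracted graph, so $\rho(y^l)\ge j$.
\end{proof}

\begin{theorem}\label{thm:decomposition}
Let $j$ and $q$ be positive integers, and let $y\in\mathbb Z^E_+$ satisfy $\rho(y)\ge qj$. Then $y=y^1+\cdots+y^q$ for integer vectors $y^t$ with
\[
 \rho(y^t)\ge j,\qquad \lfloor y_e/q\rfloor\le y^t_e\le\lceil y_e/q\rceil\qquad(1\le t\le q,\ e\in E).
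\]
These vectors can be found in time polynomial in the size of $G$ and in $y(E)$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:KS} gives $qj$ connectors within the capacities $y$. Add up their incidence vectors in $q$ groups of $j$, and give the unused capacity to the first group. We obtain nonnegative integer vectors $y^t$ with sum $y$ and $\rho(y^t)\ge j$.

Suppose that two of these vectors differ by at least two in some coordinate. Their sum satisfies the hypothesis of Lemma~\ref{lem:halving}, so we may replace them by the two vectors of that lemma. Among integer pairs with a given sum, exactly those differing by at most one minimize the sum of squares. Hence $\sum_{t,e}(y^t_e)^2$ strictly decreases. After at most $y(E)^2$ replacements, any two of the vectors differ by at most one in each coordinate, which gives the stated bounds. Since $q\le y(E)$, the initial packing and each replacement take time polynomial in the size of $G$ and in $y(E)$.
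\end{proof}

\section{Schedules and the Nakamura number}

\subsection{Optimal schedules}

\begin{theorem}\label{thm:schedule}
Let $c\in\mathbb Z^E_+$, let $q$ be a positive integer, and put $y_e=\min\{c_e,q\}$. The largest level of a schedule for $q$ periods with load at most $c$ is $\lfloor\rho(y)/q\rfloor$, the number in~\eqref{eq:main}.
\end{theorem}

\begin{proof}
Such a schedule has load at most $y$. If its level is $j$, then $\rho(y)\ge\sum_t\rho(\chi^{C_t})\ge qj$. Conversely, put $j=\lfloor\rho(y)/q\rfloor$. For $j=0$, use the empty coalition throughout. For $j\ge1$, the vectors of Theorem~\ref{thm:decomposition} have entries in $\{0,1\}$, because $y\le q\one$. By Theorem~\ref{thm:KS}, they are the incidence vectors of coalitions of value at least $j$.
\end{proof}

\begin{corollary}\label{cor:idp}
For $1\le j\le k$, the polytope $P_j$ equals $\{z\in[0,1]^E:\rho(z)\ge j\}$ and has the integer decomposition property.
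\end{corollary}

\begin{proof}
The displayed set is a rational polytope containing $P_j$. If $z$ belongs to it and $qz$ is integral, Theorem~\ref{thm:decomposition} writes $qz$ as a sum of $q$ incidence vectors of coalitions of value at least $j$. This proves both assertions.
\end{proof}

\begin{theorem}\label{thm:algorithms}
Each of the following can be computed in polynomial time.
\begin{enumerate}
 \item For $q$ and $c$ given in binary, a schedule of largest level with load at most $c$, listed as at most $2m+1$ coalitions with their multiplicities.
 \item For $1\le j\le k$ and nondecreasing convex costs $f_e:\{0,\ldots,q\}\to\mathbb Q$ given as tables, a schedule for $q$ periods of level at least $j$ whose load $y$ minimizes $\sum_e f_e(y_e)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first problem, take $y$ as in Theorem~\ref{thm:schedule}. The number $\rho(y)$ is the smaller of the weighted strengths of $H_S$ and $H_T$, so the optimal level $j$ can be computed by~\cite{Cun}. Assume $j\ge1$. The complements of the coalitions of value at least $j$ are the common independent sets of the duals of the two matroid unions. Weighted matroid intersection therefore optimizes linear functions over $P_j$. By the algorithmic form of Carath\'eodory's theorem~\cite{GLS}, we can write $y/q$ in polynomial time as a convex combination $\sum_h\lambda_h\chi^{C_h}$ of at most $m+1$ vertices of $P_j$.

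Use $C_h$ in $\lfloor q\lambda_h\rfloor$ periods. This leaves $q'\le m$ periods and an integral load $y'\in q'P_j$, with $y'(E)\le m^2$. If $q'>0$, Theorem~\ref{thm:decomposition} schedules these periods in polynomial time.

For the second problem, replace $e$ by $q$ parallel copies with costs $f_e(t)-f_e(t-1)$ for $1\le t\le q$. By weighted matroid intersection, find a cheapest set of copies containing $qj$ disjoint spanning trees in each contracted graph. By convexity, its multiplicity vector $y$ minimizes $\sum_e f_e(y_e)$ over the integer vectors with $0\le y\le q\one$ and $\rho(y)\ge qj$. By Theorem~\ref{thm:decomposition}, these vectors are exactly the loads of the schedules of level at least $j$, and a schedule with load $y$ can be constructed.
\end{proof}

\subsection{Coalitions with no common player}

\begin{theorem}\label{thm:nakamura}
Let $1\le j\le k$. For integers $q\ge1$ and $0\le p\le q$, there are $q$ coalitions of value at least $j$, repetitions allowed, with every player in exactly $p$ of them if and only if $p/q\ge j/\rho$. Moreover,
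\[
 \nu_j=\left\lceil\frac{\rho}{\rho-j}\right\rceil\quad\text{if }j<\rho,
 \qquad
 \nu_j=\infty\quad\text{if }j=\rho.
\]
\end{theorem}

\begin{proof}
We have $\rho(p\one)=p\rho$, so the first assertion follows from Corollary~\ref{cor:idp}. A sequence of $q$ coalitions has empty intersection exactly when its load is at most $(q-1)\one$. By Theorem~\ref{thm:schedule}, such a sequence of level at least $j$ exists exactly when $(q-1)\rho\ge qj$, that is, when $q(\rho-j)\ge\rho$.
\end{proof}

For $j=k$, this is a quantitative form of the criterion for an empty core in~\cite{LXF}. If $\rho>k$, there are $\nu_k=\lceil\rho/(\rho-k)\rceil$ coalitions of value $k$ with no common player, and no smaller number suffices. Their complements cover $E$, so every nonnegative division of $k$ underpays one of them by at least $k/\nu_k$.

The first example below shows that the theorem of Davies and McDiarmid~\cite{DM} does not cover our results. The other two rule out natural strengthenings of Theorem~\ref{thm:schedule}.

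\begin{example}[Base orderability]\label{ex:orderable}
Take a triangular prism with $S$ and $T$ as its two triangles, and replace each edge by $j$ parallel edges. Each contracted graph is $K_4$ with all edges taken $j$ times. Label its vertices $1,2,3,4$. In the union of $j$ graphic matroids, the copies of $12,23,34$ form a base, and so do the copies of $13,14,24$. A copy of $12$ or of $34$ can be exchanged symmetrically between these bases only for a copy of $14$. There are $2j$ edges of the first kind and $j$ of the second, so neither of the two matroids is base orderable.
\end{example}

\begin{example}[Unequal demands]
Let $G=K_{3,2}$ with $|S|=3$ and $T=\{t,t'\}$. Here the value of a coalition is its minimum degree. Give the edges at $t$ budget one and the edges at $t'$ budget two, and ask for $v(C_1)\ge2$ and $v(C_2)\ge1$. The degree requirements on $S$ are met when $C_1=E$ and $C_2$ is the set of edges at $t'$. Those on $T$ are met after one edge at $t$ is moved from $C_1$ to $C_2$. They cannot be met together, since those on $S$ force $C_1=E$ and leave $t$ isolated in $C_2$. Thus, when the demand varies between periods, feasibility for each class separately does not imply feasibility for both.
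\end{example}

\begin{example}[The complete graph on four vertices]
Let $G=K_4$ with $S=\{s,s'\}$ and $T=\{t,t'\}$. Then $\rho=5/2$ and $k=2$, so the core is empty and $\nu_2=5$. An optimal maintenance plan shuts down $ss'$ and $tt'$ together and each cross edge alone.

With five periods and all budgets equal to two, Theorem~\ref{thm:schedule} gives a schedule of level one. For a single matroid, the working periods of each element can always be made cyclically consecutive~\cite{HT}. Suppose this were possible here. Each contracted graph has five edges and needs two in every period. So each edge works twice, and exactly two of these five edges work in each period. As the number of periods is odd, exactly one of them starts in each period. Hence $ss'$ and $tt'$ start together, and the four cross edges start in the other four periods, one after another. Two successive cross edges then form the whole coalition of some period, so they are a perfect matching. The second cross edge would lie in two perfect matchings of $K_4$, which is impossible.
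\end{example}

\end{document}
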